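# A Mountain Pass Trajectory for the Extended Trust Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing a quadratic function over the unit ball under one further convex quadratic inequality, assuming the Slater condition and a positive duality gap. Ye and Zhang proposed to add a multiple of the second constraint to the objective, and to follow a local minimizer of the resulting trust region subproblem as the multiplier decreases. We ask where this trajectory actually leads. It can miss the optimal solution, because it is only the first of three legs. The second leg consists of the mountain passes between two local minimizers, and the third follows the other local minimizer. We prove that the three legs contain every optimal solution. Thus the optimal value is the lowest mountain pass level over an interval of multipliers, unless it is attained at one of two specified end points. We also prove that, as the right-hand side of the constraint crosses a duality gap, the optimal value is first convex, then concave, then convex, where a piece may be degenerate. No genericity assumption is made.

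**Keywords:** Quadratic minimization, duality gap, mountain pass, parameterization.

## 1 Introduction

The subject of this paper is the extended trust region subproblem of Celis, Dennis and Tapia [7],

$$
\begin{array}{lll}
(P) & \text{minimize} & q_0(x)\\
& \text{subject to} & \|x\|^2\le 1,\quad q_1(x)\le 0,
\end{array}
$$

where $q_0$ and $q_1$ are quadratic, $q_1$ is convex, and the Slater condition holds. Its optimal value is denoted by $v^*$.

Much is known about $(P)$. Yuan [17] showed that, at an optimal solution and for suitable multipliers, the Hessian of the Lagrangian has at most one negative eigenvalue. Chen and Yuan [8] studied where the solutions lie in the plane of multipliers, and Li and Yuan [10] gave a convergent algorithm. Ai and Zhang [1] characterized the instances with a duality gap. The gap can be narrowed by conic constraints [5, 6] or by linear cuts in the Lagrangian subproblem [9], and Bomze and Overton [4] gave optimality conditions based on copositivity. Bienstock [2] proved polynomial solvability, and Sakaue et al. [14] solve the problem by enumerating KKT points. For three quadratic inequalities, Blekherman and Dunbar [3] study topological certificates of infeasibility formed by combinations with at most one negative eigenvalue.

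Ye and Zhang [16] proposed a different route, through the parameterized problem

$$
\begin{array}{lll}
(F_\lambda) & \text{minimize} & L_\lambda(x):=q_0(x)+\lambda q_1(x)\\
& \text{subject to} & \|x\|^2\le 1 .
\end{array}
$$

Let $f(\lambda)$ be its optimal value, and let $\hat\lambda$ maximize $f$ over $\lambda\ge0$. If $f(\hat\lambda)<v^*$, then $(F_{\hat\lambda})$ has two solutions, a feasible one $x^-$ and an infeasible one $x^+$. Their scheme follows $x^-$ as $\lambda$ decreases, and stops when $q_1$ or $\lambda$ vanishes. Theorem 4 of [16] asserts that the point reached is optimal. (We refer throughout to the report of April 2001.)

That assertion is false, as an example in Section 5 shows. This raises a question which does not seem to have been considered. *When does the trajectory reach the optimal solution, and can it be completed so that it always does?* The difficulty is that the KKT points of $(F_\lambda)$ may form many branches as $\lambda$ varies, and the solution might lie on one unrelated to $x^-$ and $x^+$.

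We show that this never happens. As long as $(F_\lambda)$ has two local minimizers, there is a mountain pass between them, whose level $p(\lambda)$ is obtained from the usual secular equation. Our results for instances with a duality gap are the following.

**(1)** There is an explicitly defined interval $J\ni\hat\lambda$ such that every optimal solution of $(P)$ is a mountain pass of $(F_\lambda)$ with $\lambda\in J$, or one of two end points $x_L$, $x_R$. Moreover,
$$v^*=\min\Big\{\inf_{\lambda\in J}p(\lambda),\ q_0(x_L),\ q_0(x_R)\Big\},$$
where the last term is omitted if $x_R$ is infeasible.

**(2)** If the constraint is changed to $q_1(x)\le s$ or to $q_1(x)=s$, then the optimal value is convex, then concave, then convex as $s$ runs from $q_1(x^-)$ to $q_1(x^+)$. A piece may be degenerate. In the equality case $q_1$ need not be convex, and the three pieces correspond to the three legs of the trajectory.

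**(3)** In every such instance, a change of the constant term of $q_1$ makes the first leg miss all optimal solutions.

Section 2 describes trust region subproblems with two local minimizers, building on [11, 12, 15]. Result (1) is proved in Section 3, and (2) and (3) in Section 4. Section 5 contains examples and conclusions.

**Notations:** $B$ is the closed Euclidean unit ball in $\Re^n$, $n\ge2$, and $e_i$ is the $i$th unit vector. $Q_i$ is the Hessian of $q_i$, and $H^+$ is the pseudo-inverse of $H$. Minimizers of a quadratic function are taken over $B$ unless another set is named.

## 2 Trust region subproblems with two local minimizers

### 2.1 Double wells and passes

Let $q(x)=\frac12x^TQx-b^Tx+c$. After a rotation, $Q=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\le\dots\le\sigma_n$. Put
$$\alpha=-\sigma_1,\qquad \beta=\max\{0,-\sigma_2\}.$$
A point $z\in B$ is a KKT point with multiplier $\mu\ge0$ if $(Q+\mu I)z=b$ and $\mu(1-\|z\|^2)=0$. In that case $\mu=-z^T\nabla q(z)$, and for all $x$
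$$q(x)=q(z)+\tfrac12(x-z)^T(Q+\mu I)(x-z)+\tfrac\mu2(1-\|x\|^2).\tag{1}$$

Let $S(q)$ be the set of KKT points for which $Q+\mu I$ has at most one negative eigenvalue, that is, $\mu\ge\beta$. The relation $z\in S(q)$ is preserved under limits of $z$ and $q$. Every local minimizer $z$ belongs to $S(q)$, since $Q+\mu I$ is positive semidefinite on $z^\perp$.

If $\beta<\alpha$, define
$$N(\mu)=\|(Q+\mu I)^{-1}b\|^2=\sum_{i=1}^n\frac{(e_i^Tb)^2}{(\sigma_i+\mu)^2},\qquad \beta<\mu<\alpha .$$
This function is strictly convex or identically zero. Let $N(\beta)$ be its limit at $\beta$. The limit is finite exactly when $(Q+\beta I)x=b$ is solvable, and it is then the squared norm of the least-norm solution. Hence a KKT point with multiplier $\mu\in[\beta,\alpha)$ satisfies $N(\mu)\le1$.

We quote two known facts.

**(T1)** A KKT point is a global minimizer if and only if $\mu\ge\alpha$; see [13].

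**(T2)** A point is a local non-global minimizer if and only if it equals $(Q+\mu I)^{-1}b$ for some $\mu\in(\beta,\alpha)$ with $N(\mu)=1$ and $N'(\mu)>0$. This is the theorem of Martínez [12], as sharpened in [11] and completed by Wang and Xia [15].

Call $q$ a *double well* if $N(\mu)<1$ for some $\mu\in(\beta,\alpha)$. These values of $\mu$ then form an interval $(\mu_0,\mu_1)$. A *pass* of a double well is a KKT point with multiplier $\mu_0$.

**Lemma 1**

*(a) If $q$ is not a double well, then its local minimizers are all global and form a connected set.*

*(b) A double well has exactly two local minimizers. At each of them $\mu>0$, and $Q+\mu I$ is positive definite on the tangent space of the sphere. The remaining points of $S(q)$ are the passes. Passes exist, and they share a value $p$ which exceeds both local minimum values.*

*(c) For a double well, the set $U=\{x\in B\mid q(x)<p\}$ has exactly two components, one for each local minimizer. Every pass lies in the closure of both.*

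*(d) The double wells form an open set of quadratic functions. On this set the local minimizers vary locally analytically, and $\mu_0$ and $p$ are continuous.*

**Proof.** (a) By (T2) there is no local non-global minimizer. Let $z$ be a global minimizer. By (1), the set of global minimizers is the intersection of $z+\ker(Q+\mu I)$ with $B$ if $\mu=0$, and with the sphere if $\mu>0$. It is disconnected only if $\mu=\alpha>0$ and this affine space is a line meeting the open ball. In that case $\beta<\alpha$, $e_1^Tb=0$, and $N<1$ near $\alpha$, so $q$ is a double well.

(b) Suppose first that $e_1^Tb\ne0$. Then $\mu_1<\alpha$, and by (T2) the only local non-global minimizer is $x=H^{-1}b$ with $H=Q+\mu_1I$. The matrix $H$ is nonsingular with one negative eigenvalue, and $x^TH^{-1}x=-N'(\mu_1)/2<0$. Since $x^\perp$ is the $H$-orthogonal complement of $H^{-1}x$, the matrix $H$ is positive definite on it. A global minimizer has $\mu>\alpha$, and so it is unique by (1).

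If $e_1^Tb=0$, then $N$ is non-increasing and $\mu_1=\alpha$. There is no local non-global minimizer. There are two global minimizers, with multiplier $\alpha$ and opposite nonzero first coordinates. The kernel of $Q+\alpha I\succeq0$ is spanned by $e_1$, which is tangent to the sphere at neither of them.

Any other point of $S(q)$ has $\mu\in[\beta,\alpha)$ and $N(\mu)\le1$, so $\mu\in[\mu_0,\mu_1]$ by convexity. The interior of this interval is excluded by complementarity, and $\mu_1$ has been accounted for. Thus $\mu=\mu_0$.

Conversely, $N(\mu_0)\le1$, with equality if $\mu_0>\beta$. So the least-norm solution of $(Q+\mu_0I)x=b$ is a KKT point, except possibly when $\mu_0=-\sigma_2>0$. In that case we add a null vector to reach the sphere. All passes have the same value by (1).

Let $z$ be a pass, and let $y$ be a local minimizer, with multiplier $\nu>\mu_0$. Applying (1) at both points gives
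$$4\,(q(z)-q(y))=(\nu-\mu_0)\|z-y\|^2+\nu(1-\|z\|^2)>0 .$$

(c) Let $z$ be a pass and put $H=Q+\mu_0I$. By (1), the hyperplane $x_1=z_1$ does not meet $U$. It strictly separates the two local minimizers. Indeed, if $e_1^Tb\neq0$, the first coordinate of a KKT point is $e_1^Tb/(\mu-\alpha)$, and the three multipliers satisfy $\mu_0<\mu_1<\alpha<\mu$. If $e_1^Tb=0$, then $z_1=0$. Every component of $U$ contains a local minimizer. Hence there are exactly two components, one on each side of the hyperplane.

If $\|z\|<1$, then $z+\tau e_1\in U$ for all small $\tau\ne0$, and we are done. Let $\|z\|=1$. It suffices to find $d\perp z$ with $d^THd<0$. Such a vector has $d_1\ne0$, and by (1) the great circle through $z$ in the direction $d$ enters $U$ on both sides of the hyperplane.

If $H$ has a null vector $u$ with $u^Tz\ne0$, take $d=e_1-(z_1/u^Tz)u$. Otherwise $z$ is the least-norm solution, so $N(\mu_0)=1$. By convexity the right derivative $N'(\mu_0)=-2z^TH^+z$ is negative. Put $y=H^+z$ and $d=e_1-(z_1/y^Tz)y$. Then $d\perp z$ and
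$$d^THd=(\mu_0-\alpha)-z_1^2/y^Tz<0 .$$

(d) Openness is clear from the definition. Analytic dependence follows from (b) and the implicit function theorem. Let $q^k\to q$, and let $z^k$ be a pass of $q^k$. Each $\mu\in(\mu_0,\mu_1)$ lies in the corresponding interval of $q^k$ for large $k$. So every limit point of $(z^k)$ is a point of $S(q)$ with multiplier at most $\mu_0$, and is therefore a pass of $q$.

**Q.E.D.**

Part (c) says that $p$ is the mountain pass level between the two local minimizers. The next lemma deals with limits of double wells.

**Lemma 2** *Let $q^k\to q$, where each $q^k$ is a double well. Suppose that local minimizers $x^k$ of $q^k$ converge to a point $\bar x$ which is not a global minimizer of $q$. Let $z\in S(q)$ not be a global minimizer either. If $q(z)=q(\bar x)$, or if $q$ is not a double well, then $z=\bar x$.*

**Proof.** If $q$ is a double well, then $\bar x$ is its local non-global minimizer by Lemma 1(d). By Lemma 1(b), no other point of $S(q)$ has the same value.

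Suppose that $q$ is not a double well. Both $\bar x$ and $z$ have multipliers in $[\beta,\alpha)$ at which $N\le1$. These multipliers coincide, for otherwise $N<1$ between them. Let $H=Q+\mu I$ for the common multiplier, so that $z-\bar x\in\ker H$.

By passing to the limit, $\|\bar x\|=1$ and $H$ is positive semidefinite on $\bar x^\perp$. If some $u\in\ker H$ had $u^T\bar x\ne0$, then $e_1-(\bar x_1/u^T\bar x)u$ would be a direction of negative curvature in $\bar x^\perp$. Thus $\bar x\perp\ker H$, and
$$1\ge\|z\|^2=1+\|z-\bar x\|^2.$$

**Q.E.D.**

### 2.2 The parameterized problem

In this subsection $q_0$ and $q_1$ are arbitrary quadratic functions and $\lambda$ is real. Write $S_\lambda=S(L_\lambda)$. This is the set used in [16], except that we also admit interior points of $B$.

Suppose that $L_{\hat\lambda}$ has exactly two global minimizers $x^-$ and $x^+$. By Lemma 1(a) it is a double well. Let $\Lambda$ be the largest interval containing $\hat\lambda$ on which $L_\lambda$ is a double well. This interval is open, and $x^\pm$ extend to analytic curves $x^\pm(\lambda)$ of local minimizers on $\Lambda$. Let $p(\lambda)$ be the value of $L_\lambda$ at its passes.

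Along either curve the KKT conditions give $H\dot x+\dot\mu x=-\nabla q_1(x)$ and $x^T\dot x=0$, where $H=Q_0+\lambda Q_1+\mu I$. Therefore
$$\frac{d}{d\lambda}L_\lambda(x^\pm(\lambda))=q_1(x^\pm(\lambda)),\qquad \frac{d}{d\lambda}q_1(x^\pm(\lambda))=-\dot x^TH\dot x\le0 .\tag{2}$$

We also need a version of Yuan's theorem [17] which confines the multiplier to a prescribed interval. The two-dimensional argument in the proof is the one behind that theorem.

**Lemma 3** *Let $\lambda_1<\lambda_2$, and let $x^*$ minimize $M=\max\{L_{\lambda_1},L_{\lambda_2}\}$ over $B$. Then there is $\lambda\in[\lambda_1,\lambda_2]$ with $x^*\in S_\lambda$ and $L_\lambda(x^*)=M(x^*)$.*

**Proof.** Assume first that $0$ is a regular value of $q_1$, both on $\Re^n$ and on the unit sphere. If $q_1(x^*)\ne0$, then near $x^*$ the function $M$ equals $L_{\lambda_1}$ or $L_{\lambda_2}$. So $x^*$ is a local minimizer of that function, and the claim follows.

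Let $q_1(x^*)=0$. Then $x^*$ minimizes $L_{\lambda_1}$ on $B\cap\{q_1\le0\}$ and $L_{\lambda_2}$ on $B\cap\{q_1\ge0\}$. The active gradients are independent. Hence the KKT conditions of these two problems yield one and the same relation
$$\nabla q_0(x^*)+\lambda\nabla q_1(x^*)+\mu x^*=0,$$
with $\mu\ge0$, $\mu(1-\|x^*\|^2)=0$ and $\lambda_1\le\lambda\le\lambda_2$. The matrix $H=Q_0+\lambda Q_1+\mu I$ is positive semidefinite on the tangent space $T$ of the active constraints. If $\|x^*\|<1$, then $T$ is a hyperplane and we are done.

Let $\|x^*\|=1$, and suppose that $H$ is negative definite on a two-dimensional subspace $V$. Then $V\cap T=\{0\}$, so $x^*$ and $\nabla q_1(x^*)$ have independent projections on $V$. Consequently $x^*+V$ meets the sphere in a circle, along which $q_1$ changes sign at $x^*$. Let $x'$ be another zero of $q_1$ on this circle. By (1),
$$M(x')=L_\lambda(x')<L_\lambda(x^*)=M(x^*),$$
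a contradiction.

In general, replace $q_0$ by $q_0+\|x-x^*\|^2/k$, which makes $x^*$ the unique minimizer. Then replace $q_1$ by $q_1-s_k$, where $s_k$ is a regular value in both senses. By Sard's theorem we may take $|s_k|<1/k$, and so small that the new minimizers lie within $1/k$ of $x^*$. Apply the regular case and pass to a subsequential limit.

**Q.E.D.**

## 3 The complete trajectory

We return to $(P)$, with $q_1$ convex and with a point $x^0\in B$ satisfying $q_1(x^0)<0$. The concave function $f$ then attains its maximum over $[0,\infty)$ at some $\hat\lambda$. If $f(\hat\lambda)=v^*$, every optimal solution of $(P)$ solves $(F_{\hat\lambda})$. We therefore assume
$$f(\hat\lambda)<v^*.\tag{3}$$

Define
$$
\begin{aligned}
h_-(\lambda)&=\min\{L_\lambda(x)\mid x\in B,\ q_1(x)\le0\},\\
h_+(\lambda)&=\min\{L_\lambda(x)\mid x\in B,\ q_1(x)\ge0\}.
\end{aligned}
$$
The first function is the function $h$ of [16]. It is observed there that the corresponding minimizers are local minimizers of $L_\lambda$ whenever $h_-(\lambda)<v^*$. We use this observation on both sides of the constraint.

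**Lemma 4** *The set $\{\lambda\ge0\mid h_-(\lambda)<v^*,\ h_+(\lambda)<v^*\}$ is a bounded interval $(\lambda_1,\lambda_2)$ containing $\hat\lambda$, and*
$$h_-(\hat\lambda)=h_+(\hat\lambda)=f(\hat\lambda),\qquad h_-(\lambda_1)=h_+(\lambda_2)=v^*.$$
*For $\lambda$ in this interval $L_\lambda$ is a double well. One of its local minimizers has $q_1<0$ and value $h_-(\lambda)$. The other has $q_1>0$ and value $h_+(\lambda)$.*

**Proof.** The right and left derivatives of $f$ at $\hat\lambda$ are the least and greatest values of $q_1$ on the global minimizers of $L_{\hat\lambda}$. The right derivative is non-positive, so $h_-(\hat\lambda)=f(\hat\lambda)<v^*=h_-(0)$. Hence $\hat\lambda>0$, the left derivative is non-negative, and $h_+(\hat\lambda)=f(\hat\lambda)$.

Both functions are continuous, $h_-$ is non-increasing, and $h_+$ is non-decreasing. So the set in question is an open interval, with the stated values at its finite ends.

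Let $\lambda$ belong to it. On $B\cap\{q_1=0\}$ we have $L_\lambda=q_0\ge v^*$. Thus the points attaining $h_\pm(\lambda)$ have $q_1\ne0$ and are local minimizers of $L_\lambda$. They cannot lie in a connected set of global minimizers, since such a set would meet $\{q_1=0\}$. By Lemma 1(a), $L_\lambda$ is a double well.

Finally, let $x$ be any local minimizer of $L_\lambda$ with $\lambda\ge0$ and $q_1(x)>0$. Then $\nabla L_\lambda(x)^T(x^0-x)\ge0$, while convexity gives $\nabla q_1(x)^T(x^0-x)\le q_1(x^0)$. Hence
$$\lambda\le \frac{2\max_B\|\nabla q_0\|}{|q_1(x^0)|}.\tag{4}$$

**Q.E.D.**

In particular, $L_{\hat\lambda}$ has exactly two global minimizers, with $q_1(x^-)<0<q_1(x^+)$, in agreement with [1, 16]. The notation of Subsection 2.2 applies. Put
$$J=\{\lambda\in\Lambda\mid \lambda\ge0,\ q_1(x^-(\lambda))<0<q_1(x^+(\lambda))\}.$$
This definition involves only the problems $(F_\lambda)$, and not the unknown $v^*$. By (2) and (4), $J$ is a bounded interval. Denote its end points by $\lambda_L<\lambda_R$. By Lemma 4 and continuity, $(\lambda_1,\lambda_2)\subseteq J$. The limits
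$$x_L=\lim_{\lambda\downarrow\lambda_L}x^-(\lambda),\qquad x_R=\lim_{\lambda\uparrow\lambda_R}x^+(\lambda)$$
exist, because the curves are bounded and semialgebraic. They satisfy $q_1(x_L)\le0\le q_1(x_R)$.

The complete trajectory has three legs:

1. the points $x^-(\lambda)$, as $\lambda$ decreases from $\hat\lambda$ to $\lambda_L$, ending at $x_L$;
2. the passes of $L_\lambda$, as $\lambda$ increases through $J$;
3. the points $x^+(\lambda)$, as $\lambda$ decreases from $\lambda_R$ to $\hat\lambda$, starting at $x_R$.

For $\lambda\in J$, Lemma 1(b) shows that $x^-(\lambda)$ is the feasible point of $S_\lambda$ with the least value of $L_\lambda$. So the first leg is the trajectory $x_\lambda$ of [16]. Our main result follows.

**Theorem 1** *Suppose that $q_1$ is convex and that the Slater condition and (3) hold.*

*(i) For every $\lambda\in J$ we have $p(\lambda)\ge v^*$. If equality holds, then every pass of $L_\lambda$ is optimal for $(P)$.*

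*(ii) Every optimal solution of $(P)$ is $x_L$, or $x_R$, or a pass of $L_\lambda$ for some $\lambda\in J$ with $p(\lambda)=v^*$.*

*Consequently, with the last term omitted if $q_1(x_R)>0$,*
$$v^*=\min\Big\{\inf_{\lambda\in J}p(\lambda),\ q_0(x_L),\ q_0(x_R)\Big\}.$$

**Proof.** (i) Let $z$ be a pass of $L_\lambda$. By Lemma 1(c), the set $U\cup\{z\}$ is connected and contains $x^-(\lambda)$ and $x^+(\lambda)$. So it contains a point $x$ with $q_1(x)=0$, and
$$v^*\le q_0(x)=L_\lambda(x)\le p(\lambda).$$
The last inequality is strict unless $x=z$.

(ii) Let $x^*$ be optimal, and let $M=\max\{L_{\lambda_1},L_{\lambda_2}\}$ with $\lambda_1,\lambda_2$ from Lemma 4. Since $h_-(\lambda_1)=h_+(\lambda_2)=v^*$, we have $M\ge v^*$ on $B$. Also $M(x^*)\le q_0(x^*)=v^*$. Lemma 3 gives $\lambda\in[\lambda_1,\lambda_2]$ with
$$x^*\in S_\lambda,\qquad L_\lambda(x^*)=v^*>f(\lambda).$$
We distinguish three cases.

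**Case 1.** $\lambda_1<\lambda<\lambda_2$.

Both local minimizers of $L_\lambda$ have values below $v^*$. By Lemma 1(b), $x^*$ is a pass, and $p(\lambda)=v^*$.

**Case 2.** $\lambda=\lambda_1$.

Let $\bar x$ be the limit of $x^-(\lambda')$ as $\lambda'\downarrow\lambda_1$. Then $L_{\lambda_1}(\bar x)=h_-(\lambda_1)=v^*$, so $x^*=\bar x$ by Lemma 2. If $\lambda_1=0$, then $\lambda_1=\lambda_L$. If $\lambda_1>0$, then $L_{\lambda_1}(x^*)=q_0(x^*)$ forces $q_1(\bar x)=0$. Hence $\lambda_1\notin J$, and again $\lambda_1=\lambda_L$. Thus $x^*=x_L$.

**Case 3.** $\lambda=\lambda_2$.

The same argument, applied to $x^+(\lambda')$ as $\lambda'\uparrow\lambda_2$, gives $x^*=x_R$.

Each term in the formula for $v^*$ is at least $v^*$, and by (ii) one of them equals $v^*$.

**Q.E.D.**

The next proposition shows that the legs join up, unless a stopping rule has cut them short.

**Proposition 1** *Under the assumptions of Theorem 1, if $\lambda_L>0$ and $q_1(x_L)<0$, then the passes of $L_\lambda$ converge to $x_L$ as $\lambda\downarrow\lambda_L$. If $q_1(x_R)>0$, then they converge to $x_R$ as $\lambda\uparrow\lambda_R$.*

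**Proof.** We prove the first statement; the second is symmetric. If $\lambda_L\in\Lambda$, then $q_1(x^+(\lambda_L))\ge q_1(x^+)>0$ by (2), and $J$ would extend beyond $\lambda_L$. So $L_{\lambda_L}$ is not a double well. By (2),
$$L_{\lambda_L}(x_L)>L_{\hat\lambda}(x^-)=f(\hat\lambda)\ge f(\lambda_L).$$
Any limit point of the passes lies in $S_{\lambda_L}$ and has value at least $L_{\lambda_L}(x_L)$. By Lemma 2 it equals $x_L$.

**Q.E.D.**

By Lemma 1(d), the second leg is a continuous curve in the plane of multipliers $(\lambda,\mu)$. It is single-valued and continuous in $x$ wherever $Q_0+\lambda Q_1+\mu I$ is nonsingular. Elsewhere there may be several passes, which differ by null vectors of this matrix.

## 4 The value function across a duality gap

We now determine which leg carries the solution. Let $q_0$ and $q_1$ be arbitrary quadratic functions, and consider

$$
\begin{array}{lll}
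(R_s) & \text{minimize} & q_0(x)\\
& \text{subject to} & \|x\|^2\le1,\quad q_1(x)=s .
\end{array}
$$

Its optimal value $\varphi(s)$ is lower semicontinuous. It is finite on the interval $q_1(B)$ and equals $+\infty$ elsewhere.

Let $s$ be an interior point of $q_1(B)$. The dual bound $\max_{\lambda\in\Re}\{f(\lambda)-\lambda s\}$ is attained at some $\hat\lambda$, and $s$ lies between the least and greatest values of $q_1$ on the global minimizers of $L_{\hat\lambda}$. If the bound is less than $\varphi(s)$, none of these minimizers has $q_1=s$. So they form a disconnected set, and by Lemma 1 there are exactly two of them. The following setting therefore covers every such duality gap.

Suppose that $L_{\hat\lambda}$ has exactly two global minimizers $x^\pm$, and that $s^\pm=q_1(x^\pm)$ satisfy $s^-<s^+$. Put
$$\gamma(s)=\varphi(s)+\hat\lambda s-f(\hat\lambda).$$
This function vanishes at $s^\pm$ and is positive elsewhere. On $[s^-,s^+]$ it is the duality gap of $(R_s)$. As the right-hand side now varies, we take the outer legs at their full length:
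$$\Gamma^-=\{x^-(\lambda)\mid\lambda\in\Lambda,\ \lambda\le\hat\lambda\},\qquad \Gamma^+=\{x^+(\lambda)\mid\lambda\in\Lambda,\ \lambda\ge\hat\lambda\}.$$

**Theorem 2** *In this setting there are $s^-\le s_1\le s_2\le s^+$ with the following properties.*

*(i) On $[s^-,s_1)$ the function $\gamma$ is strictly increasing and strictly convex, and $(R_s)$ has a unique solution, which lies on $\Gamma^-$. For $s\in(s_1,s^+]$ no solution lies on $\Gamma^-$.*

*(ii) On $[s_1,s_2]$ the function $\gamma$ is concave. For $s\in(s_1,s_2)$ every solution of $(R_s)$ is a pass of $L_\lambda$ for some $\lambda\in\Lambda$.*

*(iii) On $(s_2,s^+]$ the function $\gamma$ is strictly decreasing and strictly convex, and $(R_s)$ has a unique solution, which lies on $\Gamma^+$. For $s\in[s^-,s_2)$ no solution lies on $\Gamma^+$.*

**Proof.** Write $\gamma_\theta(s)=\gamma(s)-\theta s$, and put $t(\theta)=q_1(x^-(\hat\lambda-\theta))$ when $\hat\lambda-\theta\in\Lambda$. If $s\in q_1(B)$ is a local minimizer of $\gamma_\theta$, then every solution of $(R_s)$ is a local minimizer of $L_{\hat\lambda-\theta}$, by continuity of $q_1$. It is global if and only if $s$ is. For $\theta>0$, all global minimizers of $\gamma_\theta$ lie in $[s^+,\infty)$.

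Call $s\in[s^-,s^+)$ a *left point with slope* $\theta\ge0$ if it minimizes $\gamma_\theta$ on $(-\infty,s+\epsilon]$ for some $\epsilon>0$. For instance, $s^-$ is a left point with slope $0$. Let $s_1$ be the supremum of the left points. Right points and their infimum $s_2$ are defined through the symmetry $(q_1,\lambda)\mapsto(-q_1,-\lambda)$.

**Step 1. The convex pieces.** Let $s$ be a left point with slope $\theta$. For $0<\theta'\le\theta$, let $r$ minimize $\gamma_{\theta'}$ on $(-\infty,s]$. Then $r\ge s^-$. For $u\in[s,s+\epsilon]$ we have
$$\gamma_{\theta'}(u)-\gamma_{\theta'}(s)\ge\gamma_\theta(u)-\gamma_\theta(s)\ge0 .$$
So $r$ is a left point with slope $\theta'$, and it is a local non-global minimizer of $\gamma_{\theta'}$.

By Lemma 1, $L_{\hat\lambda-\theta'}$ is a double well, with one local minimizer in $\{q_1\le s\}$ and the other in $\{q_1\ge s^+\}$. This is also true for $\theta'=0$. Hence $[\hat\lambda-\theta,\hat\lambda]\subseteq\Lambda$, and by continuity the first of these minimizers is $x^-(\hat\lambda-\theta')$. It follows that $r=t(\theta')$ is unique, and that $x^-(\hat\lambda-\theta')$ is the only solution of $(R_r)$.

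The function $t$ is continuous, with $t(0)=s^-$ and $t(\theta)=s$. So every point of $[s^-,s]$ is the unique minimizer on that interval of some $\gamma_{\theta'}$ with $\theta'\ge0$. Thus $\gamma$ is strictly convex and strictly increasing there. This proves the first sentence of (i), and by symmetry that of (iii). The two monotonicity statements imply $s_1\le s_2$.

We record a consequence.

$(*)$ *Let $s\in(s^-,s^+)$ and $\theta>0$, and suppose that $\gamma_\theta(u)<\gamma_\theta(s)$ for some $u<s$. Then $\hat\lambda-\theta\in\Lambda$, and the minimizer of $\gamma_\theta$ on $(-\infty,s]$ is $t(\theta)$, with $t(\theta)\le s_1$.*

Indeed, such a minimizer lies in $[s^-,s)$, and so it is a left point with slope $\theta$.

**Step 2. The first leg is not optimal beyond $s_1$.** Suppose that $x^-(\hat\lambda-\theta_0)\in\Gamma^-$ solves $(R_s)$, where $s\in(s^-,s^+]$. On $[0,\theta_0]$ the function $t$ is analytic, non-constant, and non-decreasing by (2). So it is strictly increasing. Put
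$$G(\theta)=L_{\hat\lambda}(x^-(\hat\lambda-\theta))-f(\hat\lambda).$$
By (2),
$$G'(\theta)=\theta\,t'(\theta).\tag{5}$$
For $0<\theta<\theta_0$ it follows that
$$\gamma(s)-\gamma(t(\theta))\ge G(\theta_0)-G(\theta)>\theta\,(s-t(\theta)).$$
In particular $\gamma(s)>0$, so $s<s^+$, and $(*)$ gives $t(\theta)\le s_1$. Letting $\theta\uparrow\theta_0$ yields $s\le s_1$. This completes (i) and (iii).

**Step 3. Concavity.** We claim that no $s\in(s_1,s^+)$ is a local minimizer of $\gamma_\theta$ with $\theta\ge0$. For $\theta=0$ it would give a third local minimizer of $L_{\hat\lambda}$. Let $\theta>0$. Since $s$ is not a left point, $(*)$ applies. Then $s$ and $t(\theta)$ are distinct local non-global minimizers of $\gamma_\theta$, which contradicts Lemma 1.

By symmetry, no point of $(s_1,s_2)$ is a local minimizer of $\gamma_\theta$ for any real $\theta$. If $\gamma$ fell below one of its chords on $[s_1,s_2]$, lower semicontinuity would produce such a local minimizer. So $\gamma$ is concave on $[s_1,s_2]$.

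**Step 4. The passes.** Let $x^*$ solve $(R_s)$ with $s\in(s_1,s_2)$, and put
$$A=\sup_{u<s}\frac{\gamma(s)-\gamma(u)}{s-u}>0,\qquad D=\inf_{u>s}\frac{\gamma(u)-\gamma(s)}{u-s}<0 .$$
Both numbers are finite, because $\gamma$ is non-negative and is Lipschitz near $s$. By their definition, $x^*$ minimizes
$$\max\big\{q_0+(\hat\lambda-A)(q_1-s),\ q_0+(\hat\lambda-D)(q_1-s)\big\}$$
over $B$. Lemma 3 gives $x^*\in S_{\hat\lambda-\theta}$ for some $\theta\in[D,A]$.

Statement $(*)$ applies to every $\theta'\in(0,A)$. Let $\bar x$ be a limit point of $x^-(\hat\lambda-\theta')$ as $\theta'\uparrow A$. Then $q_1(\bar x)\le s_1$, so $\bar x\ne x^*$. On the other hand,
$$L_{\hat\lambda-A}(\bar x)=f(\hat\lambda)+\min_{u\le s}\gamma_A(u)=f(\hat\lambda)+\gamma_A(s)=L_{\hat\lambda-A}(x^*),$$
and this is not the global minimum value. Lemma 2 therefore excludes $\theta=A$. By symmetry $\theta\ne D$.

So $D<\theta<A$. By Step 1, $(*)$ and symmetry, $\hat\lambda-\theta\in\Lambda$, and the two local minimizers of $L_{\hat\lambda-\theta}$ satisfy $q_1\le s_1$ and $q_1\ge s_2$. Neither of them is $x^*$, so $x^*$ is a pass.

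**Q.E.D.**

For the original problem we obtain the following.

**Corollary 1** *Under the assumptions of Theorem 1, let $s^\pm=q_1(x^\pm)$. Let $(P_s)$ be $(P)$ with the constraint $q_1(x)\le s$, and let $v(s)$ be its optimal value.*

*(i) There is $s'\in[s_2,s^+]$ such that $v$ is convex on $[s^-,s_1]$, concave on $[s_1,s']$, and convex on $[s',s^+]$.*

*(ii) For all $s<s^+$ sufficiently close to $s^+$, no optimal solution of $(P_s)$ lies in the closure of $\Gamma^-$.*

**Proof.** (i) Since $\hat\lambda>0$, we have $v(s)=\min\{\varphi(u)\mid s^-\le u\le s\}$ on $[s^-,s^+]$. This function is right-continuous by compactness. It is left-continuous because $q_1$ is convex, so that a feasible point can be moved slightly towards $x^-$.

The running minimum of a convex function is convex, so $v$ is convex on $[s^-,s_1]$. On $[s_1,s_2]$ we have $v=\min\{v(s_1),\varphi\}$, which is concave. If $s_2=s^+$ we are done. Otherwise $\varphi$ is convex and decreasing on $(s_2,s^+]$, and $v=\min\{v(s_2),\varphi\}$ there.

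If $v(s_2)=v(s_1)$, let $[s_1,s']$ be the largest subinterval of $[s_1,s^+]$ starting at $s_1$ on which $v$ is constant. Then $v=\varphi$ beyond $s'$.

If $v(s_2)<v(s_1)$, then $s_1<s_2$ and $v(s_2)=\varphi(s_2)$. The function $\varphi$ cannot jump upwards to the right of $s_2$. For then concavity on $[s_1,s_2]$ would make $s_2$ a local minimizer of $\gamma_\theta$ for large $\theta$, contrary to Step 3. Hence $v=\varphi$ on $(s_2,s^+]$, and we take $s'=s_2$.

(ii) As $s\uparrow s^+$, every limit point of optimal solutions of $(P_s)$ satisfies $q_1\le s^+$ and $q_0=v(s^+)\le q_0(x^+)$. Since $\hat\lambda>0$, it is a global minimizer of $L_{\hat\lambda}$ with $q_1=s^+$. So the optimal solutions converge to $x^+$.

Let $\bar s=(s^-+s^+)/2$. By (5), $G$ is non-decreasing along $\Gamma^-$. Thus every point of $\Gamma^-$ with $q_1\ge\bar s$ satisfies
$$L_{\hat\lambda}\ge f(\hat\lambda)+\gamma(\bar s)>f(\hat\lambda).$$
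Hence $x^+$ is not in the closure of $\Gamma^-$.

**Q.E.D.**

The problems $(P_s)$ with $s^-<s<s^+$ all have the same $\hat\lambda$ and the same starting point $x^-$. So the first leg alone fails on some member of every such family.

## 5 Examples and conclusions

All three alternatives in Theorem 1(ii) occur. In the example $(EX_1)$ of [16] the optimal solution is $x_L$. We give examples for the other two.

**Optimal solutions on the second leg.** Write $x=(t,w_1,\dots,w_{n-1})$. Choose $\frac12\le t_1<\dots<t_{n-1}<1$, put $\eta_j=1/(1-t_j^2)$, and take $K>\max_j t_j\eta_j$. Let
$$E=\sum_j\eta_jw_j^2,\qquad r=t-\sum_jt_j\eta_jw_j^2,\qquad \delta=1-\|x\|^2,$$
and define
$$q_1=r-K\delta,\qquad q_0=E-3q_1+(2K+2)\delta .$$
Then $q_1$ is strictly convex and $q_1(0)<0$. The function $L_3=E+(2K+2)\delta$ is non-negative on $B$ and vanishes only at $\pm e_1$, where $q_1=\pm1$. So $\hat\lambda=3$, $f(\hat\lambda)=0$ and $x^\pm=\pm e_1$.

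Since $t_j^2\eta_j=\eta_j-1$, the Cauchy–Schwarz inequality gives
$$(t-r)^2\le E\sum_jt_j^2\eta_jw_j^2=E\,(E-1+t^2+\delta).\tag{6}$$
If $x\in B$ and $E\le1$, this implies $1-E\le\delta+2tr-r^2\le\delta+2|r|$. Thus $E+\delta+2|r|\ge1$ on $B$. At a feasible point $|r|\le-q_1+K\delta$, and therefore
$$q_0\ge1-q_1+\delta\ge1 .$$
The equality $q_0=1$ holds exactly when $q_1=\delta=0$ and $E=1$. Then (6) is an equality, so only one $w_j$ is nonzero. Hence $v^*=1$, and the optimal solutions are the points
$$t=t_j,\qquad w_j=\pm\sqrt{1-t_j^2},\qquad w_i=0\ \ (i\ne j).$$

Now put $\theta=3-\lambda$. For $0\le\theta\le3$ the point $-e_1$ is a KKT point of $L_\lambda$, with multiplier $2(2K+2+\theta K)-\theta>0$. On the tangent space the Hessian of the Lagrangian is diagonal, with entries $2\eta_j(1+\theta t_j)-\theta>0$. So $-e_1$ is a local minimizer, and it is non-global for $\theta>0$. It follows that $[0,3]\subseteq J$ and $x^-(\lambda)\equiv-e_1$ on this interval.

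The scheme of [16] therefore stops at $\lambda=0$ with the value $q_0(-e_1)=3$, whereas $v^*=1$. For $n=2$, $t_1=\frac12$ and $K=1$, this counterexample to Theorem 4 of [16] reads

$$
\begin{array}{ll}
\text{minimize} & 7-3x_1-7x_1^2-\frac{11}{3}x_2^2\\
\text{subject to} & x_1^2+x_2^2\le1,\quad x_1^2+x_1+\frac13x_2^2\le1 .
\end{array}
$$

(Adding $x_3^2$ to the objective and to the first constraint makes $Q_0$ indefinite and leaves the conclusion unchanged.)

On the unit circle in the $(t,w_j)$-plane we have
$$L_\lambda=\eta_j(1+\theta t_j)(1-t^2)-\theta t .$$
This is stationary at $t=t_j$ only for $\lambda=3+2t_j/(1+t_j^2)$, and it then has a nondegenerate maximum there. So no optimal solution is $x_L$ or $x_R$, and by Theorem 1 they are all passes. The same theorem shows that $p$ has exactly $n-1$ global minimizers on $J$.

**An optimal solution on the third leg.** Consider

$$
\begin{array}{ll}
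\text{minimize} & -x_1^2-x_1-x_2\\
\text{subject to} & x_1^2+x_2^2\le1,\quad x_1+x_2\le\frac15 .
\end{array}
$$

Here $\hat\lambda=1$ and $x^\pm=\pm e_1$. On the chord $x_1+x_2=u$ the least objective value is
$$-\tfrac12-u-\tfrac12|u|\sqrt{2-u^2}.$$
This function is convex on $[-1,0]$ and on $[0,1]$, so the concave piece of Theorem 2 reduces to a kink. The unique optimal solution is $(\frac45,-\frac35)$. It is a KKT point of $L_\lambda$ only for $\lambda=\frac{59}{35}>\hat\lambda$, with $\mu=\frac87$. The Hessian $\mathrm{diag}(-\frac67,\frac87)$ is positive on the tangent vector $(3,4)$, so the solution is a local minimizer and not a pass. By Theorem 1 it is $x_R$.

**Conclusions.** The idea of [16], that the optimal solution can be traced from the solution of the dual problem, is correct once the trajectory is completed. For every $\lambda\in J$ the single trust region subproblem $(F_\lambda)$ bounds the optimal value from both sides,
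$$f(\lambda)\le v^*\le p(\lambda).$$
Under (3) the lower bound is never attained. The upper bound is attained for some $\lambda\in J$, unless every optimal solution is $x_L$ or $x_R$.

These results are structural, and we do not claim a better worst-case running time than those of [2, 14]. The first example shows that $p$ need not be unimodal, so the search along the second leg has to be global. Our proofs also rely on $(F_\lambda)$ having at most two isolated local minimizers. We do not know what should replace the second leg when two constraints are moved into the objective.
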